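\documentclass{article}
\usepackage{fullpage}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{myassump}{Assumption}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\Lphi}{\mathbf{L}_{\varphi}}

\begin{document}

\begin{center}
{\bf\LARGE Distributed gradient methods under non-reciprocal\\[4pt] heavy-tailed communication noise}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the distributed gradient method of Vukovic, Jakovetic, Bajovic and Kar, which withstands heavy-tailed communication noise by passing each noisy disagreement through a bounded nonlinearity. Its analysis gives all links the same noise distribution. We determine how far this assumption can be relaxed. Call the noise \emph{reciprocal} if the two directions of each link have the same mean response through the nonlinearity; for $\arctan$, this means that they have the same distribution. Under reciprocal noise, we prove that the method reaches the exact solution, with mean squared error (MSE) $O(t^{-1/2})$ for suitable step sizes. Previously, only convergence to a neighborhood was known. Conversely, let the noise densities be positive, and let reciprocity fail on a single link by any amount. Then, on every connected network and in every dimension at least two, there are strongly convex quadratic costs for which the iterates \emph{escape to infinity} with positive probability and the MSE grows polynomially. This happens although the noise is symmetric and independent, and even if all nodes share a minimizer and start at it. For general smooth strongly convex costs, almost every trajectory either escapes at the largest possible order of growth or converges to the minimizer of a noise-weighted objective. For a mismatch of size $\Delta$ and fixed shape, escape becomes possible at condition numbers of order exactly $\Delta^{-2}$.
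\end{abstract}

\section{Introduction}

We consider a network of nodes that jointly minimize the sum of their private convex costs over noisy links. In distributed gradient methods~\cite{NO}, a node repeatedly moves its estimate toward those of its neighbors and along its own negative gradient. Zero-mean link noise of finite variance can be averaged out by using separate decaying step sizes for the two moves~\cite{SN,RTM}. The noise distributions then play no role in determining the limit, and they may differ from one receiver to another.

Interference in dense wireless networks is heavy-tailed~\cite{HG}. To handle infinite variance, Vukovic, Jakovetic, Bajovic and Kar~\cite{source} apply a bounded nonlinearity $\Psi$ to each noisy disagreement. With gradient step size $a/(t+1)$ and consensus step size $b/(t+1)^\delta$, they bound the mean squared error (MSE) by a constant that depends on $a$, plus a vanishing term. They assume that one noise density is shared by all links and by both directions of each link. Interference, however, is experienced at the receiver, and the two ends of a link need not experience the same interference.

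In this paper, we ask \emph{for which link-dependent noise distributions the method still works}. We keep the noise symmetric and independent, and only let its density $p_{ij}$ depend on the arc $(i,j)$. The answer is in terms of the mean responses $\varphi_{ij}=\Psi*p_{ij}$. We call the noise reciprocal if $\varphi_{ij}=\varphi_{ji}$ on every link.

In more detail, we show that under reciprocal noise the method converges to the exact solution, however much different links differ from each other (Theorem~\ref{th:rec}). Our main result is the converse (Theorem~\ref{th:esc}). For positive densities and in dimension at least two, one non-reciprocal link makes the MSE grow as $t^{2(1-\delta)}$ on some strongly convex quadratic problem. No choice of $\Psi$, $a$, $b$, $\delta$ or the topology avoids this. We then describe all possible outcomes (Theorem~\ref{th:dich}) and find the order of the condition number at which escape begins (Theorem~\ref{th:kappa}). Finally, we observe that a median of three readings, used in place of $\Psi$, needs no reciprocity.

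The mechanism is as follows. Noise flattens the nonlinearity, so the mean forces that two neighbors exert on each other need not cancel. If the two forces had a fixed ratio, it could be absorbed into node weights. But both forces saturate at the same level, so their ratio is either identically one or non-constant. In the second case, coordinates that operate at different points of the nonlinearity weigh the nodes differently. The consensus term can then supply more energy than the gradients dissipate.

We next place these results in the literature. The closest work is~\cite{source}. Theorem~\ref{th:rec} removes its error floor under weaker noise assumptions, and attains the rate $t^{-1/2}$ known for linear two-time-scale methods with finite-variance noise~\cite{RTM}. The function $\Psi*p$ goes back to Polyak and Tsypkin~\cite{PT}. Bounded receiver nonlinearities were analyzed for consensus in~\cite{DTBS}, and for distributed estimation in~\cite{est1,est2,est3}. Unequal noise distributions appear in the latter line of work as an extension, but for a different, single-time-scale recursion, about which we make no claim. Reference~\cite{ZYB} interprets sign-based coupling, also with Gaussian noise, as a penalty method, and we use this viewpoint in the reciprocal case. Recent work on heavy tails treats decentralized gradient noise~\cite{ACS} and federated learning with noisy communication~\cite{ZL}.

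It is well known that unbalanced \emph{linear} mixing leads to the minimizer of a Perron-weighted sum of the costs, e.g.,~\cite{XWK}; see~\cite{WWC} for unbalanced mixing with noisy links. The convergent alternative in Theorem~\ref{th:dich} is the analogue of this fact, with weights created by the noise. That non-reciprocal forces can sustain collective motion is a familiar idea in physics~\cite{FHLV}. We are not aware of earlier work showing that unequal symmetric link noise destabilizes a convex distributed method, or giving a necessary and sufficient condition for stability. Our Lyapunov functions with geometric weights on ordered states adapt a device of Hendrickx and Tsitsiklis~\cite{HT}.

\textbf{Paper organization}. Section~\ref{sec:model} gives the model. Section~\ref{sec:alg} recalls the algorithm and defines reciprocity. Section~\ref{sec:analysis} states and proves the results. Section~\ref{sec:examples} works out examples, and Section~\ref{sec:conclusion} concludes.

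\textbf{Notation}. Vectors and matrices are bold, and $\|\cdot\|$ is the Euclidean or spectral norm. A vector $\mb x\in\R^{NM}$ has entries $x_{i\ell}$, node blocks $\mb x_i\in\R^M$, and coordinate slices $\mb x^{(\ell)}\in\R^N$. We write $\mb 1$ for the all-ones vector in $\R^N$, $\mb z^\perp$ for the hyperplane orthogonal to $\mb z$, and $\mb J=\frac1N\mb 1\mb 1^\top\otimes\mb I$. For $\bs\rho\in\R^{NM}$ with positive entries, $\langle\mb x,\mb z\rangle_\rho=\sum\rho_{i\ell}x_{i\ell}z_{i\ell}$, with norm $\|\cdot\|_\rho$. Unsubscripted $c$ and $C$ are positive constants that do not depend on time and may change between occurrences.

\section{Problem model and assumptions}\label{sec:model}

There are $N\ge2$ nodes. Node $i$ knows $f_i:\R^M\to\R$, and the goal is to find the minimizer $\mb x^\star$ of $\sum_i f_i$. We put $F(\mb x)=\sum_if_i(\mb x_i)$ and $\bs\theta^\star=\mb 1\otimes\mb x^\star$. The network is an undirected graph $G=(V,E)$ with neighborhoods $\Omega_i$. Each link $\{i,j\}$ consists of two arcs, and arc $(i,j)$ carries the signal received by $i$ from $j$.

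\begin{myassump}\label{as:net}\textbf{Network model:}\\
The graph $G$ is fixed, simple and connected.
\end{myassump}

\begin{myassump}\label{as:cost}\textbf{Local costs:}\\
Each $f_i$ is of class $C^2$, with $\mu\mb I\preceq\nabla^2f_i\preceq L\mb I$ for some $0<\mu\le L<\infty$.
\end{myassump}

\begin{myassump}\label{as:noise}\textbf{Communication noise:}
\begin{enumerate}
\item The entries of the noise vectors $\bs\xi_{ij}^t\in\R^M$ are independent across times, arcs and coordinates.
\item Each entry of $\bs\xi_{ij}^t$ has a symmetric density $p_{ij}$ that is positive near zero.
\end{enumerate}
\end{myassump}

No moment of the noise is required. Reference~\cite{source} considers $p_{ij}\equiv p$, with a finite first moment.

\section{The algorithm and reciprocity}\label{sec:alg}

Starting from a deterministic $\mb x^0$, the method of~\cite{source} runs
\begin{align}\label{eq:alg}
\mb x_i^{t+1}=\mb x_i^t-\beta_t\sum_{j\in\Omega_i}\Psi\big(\mb x_i^t-\mb x_j^t+\bs\xi_{ij}^t\big)-\alpha_t\nabla f_i(\mb x_i^t),
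\qquad \alpha_t=\frac a{t+1},\quad \beta_t=\frac b{(t+1)^\delta},
\end{align}
where $a,b>0$, $\frac12<\delta<1$, and $\Psi$ acts entrywise.

\begin{myassump}\label{as:psi}\textbf{Nonlinearity $\Psi$:}\\
The function $\Psi$ is odd, nondecreasing, and positive on $(0,\infty)$, with $c_1:=\sup\Psi<\infty$. It is differentiable, and $\Psi'$ is bounded by $c_2$ and $c_3$-Lipschitz.
\end{myassump}

The Lipschitz condition on $\Psi'$ is our only addition to the corresponding assumption in~\cite{source}. Both examples given there, $\arctan u$ and $u/\sqrt{1+u^2}$, satisfy it.

\begin{definition}
The mean response of arc $(i,j)$ is $\varphi_{ij}(u)=\int\Psi(u+w)p_{ij}(w)\,dw$. The noise is \emph{reciprocal} if $\varphi_{ij}=\varphi_{ji}$ for every $\{i,j\}\in E$.
\end{definition}

\section{Convergence analysis}\label{sec:analysis}

Subsection~\ref{sub:prelim} reduces algorithm~\eqref{eq:alg} to a differential equation with a vanishing perturbation. Subsection~\ref{sub:rays} identifies straight-line motions that attract its solutions. Subsection~\ref{sub:main} states and proves the main results, and Subsection~\ref{sub:median} gives a remedy. Assumptions~\ref{as:net}--\ref{as:psi} are in force throughout.

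\subsection{Preliminaries and Auxiliary Results}\label{sub:prelim}

Part 1 of the first lemma is standard, cf.~\cite{PT,source}.

\begin{lemma}\label{lem:phi}
\begin{enumerate}
\item Each $\varphi_{ij}$ is odd and nondecreasing, with limits $\pm c_1$ at $\pm\infty$. Its derivative is bounded by $c_2$ and $c_3$-Lipschitz, and $\varphi_{ij}'(0)>0$. If $p_{ij}>0$ on $\R$, then $\varphi_{ij}'>0$ on $\R$.
\item For $\Psi(u)=\arctan u$ or $u/\sqrt{1+u^2}$, we have $\varphi_{ij}=\varphi_{ji}$ if and only if $p_{ij}=p_{ji}$ almost everywhere.
\item For every $\Psi$, if $p_{ji}(u)=s^{-1}p_{ij}(u/s)$ with $0<s\ne1$, then $\varphi_{ij}\ne\varphi_{ji}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1 follows from symmetry, dominated convergence, the identity $\varphi_{ij}'=\Psi'*p_{ij}$, and $\int_0^u\Psi'>0$ for $u>0$. Since $\Psi'$ is integrable, taking Fourier transforms shows that $\varphi_{ij}=\varphi_{ji}$ if and only if $\widehat{\Psi'}(\hat p_{ij}-\hat p_{ji})\equiv0$. In part 2, $\Psi'$ is a positive mixture of centered Gaussian densities, so $\widehat{\Psi'}>0$. In part 3, we may take $s<1$. As $\widehat{\Psi'}(0)>0$, equality of the responses would give $\hat p_{ij}(\omega)=\hat p_{ij}(s\omega)$ near zero. Iterating, $\hat p_{ij}=1$ near zero, which is impossible for a density.
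\end{proof}

Define $\bs\Lambda:\R^N\to\R^N$ by $\Lambda_i(\mb z)=\sum_{j\in\Omega_i}\varphi_{ij}(z_i-z_j)$, and let $\Lphi:\R^{NM}\to\R^{NM}$ apply $\bs\Lambda$ to each coordinate slice. Let $\mathcal F_t$ be generated by the noise before time $t$. Then
\begin{align}\label{eq:compact}
\mb x^{t+1}=\mb x^t-\beta_t\Lphi(\mb x^t)-\alpha_t\nabla F(\mb x^t)-\beta_t\bs\eta^t,
\qquad \E[\bs\eta^t|\mathcal F_t]=\mb 0,\quad\|\bs\eta^t\|\le C.
\end{align}
The Jacobian $\bs\Lambda'(\mb 0)$ is the Laplacian of a strongly connected digraph with weights $\varphi_{ij}'(0)$. Hence there is a unique probability vector $\bs\pi$ with $\bs\pi^\top\bs\Lambda'(\mb 0)=\mb 0$, and it is positive. We set
\begin{align*}
f^\circ=\sum_i\pi_if_i,\qquad \mb x^\circ=\arg\min f^\circ,\qquad
\tau_t=\sum_{k<t}\beta_k=\frac{b\,t^{1-\delta}}{1-\delta}+O(1),\qquad
\nu=\min\Big\{1,\frac1{4(1-\delta)}\Big\}>\frac12 .
\end{align*}

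\begin{lemma}\label{lem:ode}
We have $\|\mb x^t\|\le C\tau_t$ for $t\ge1$. Moreover, for each large $T$ there is an event $\mathcal A_T$ with
\begin{align}\label{eq:AT}
\Prob(\mathcal A_T\,|\,\mathcal F_T)\ge1-C\sum_{t\ge T}\exp(-ct^{\delta-1/2}),
\end{align}
on which the following holds. There is a $C$-Lipschitz path $\mb y:[\tau_T,\infty)\to\R^{NM}$ with $\mb y(\tau_T)=\mb x^T$, with $\|\mb y(\tau_t)-\mb x^t\|\le C\tau_t^{-\nu}$ for $t\geq T$, and with
\begin{align}\label{eq:ode}
\dot{\mb y}=-\Lphi(\mb y)-\frac{\mb A(\tau)\mb y}{\tau}+\bs\epsilon(\tau),\qquad\|\bs\epsilon(\tau)\|\le C\tau^{-\nu},
\end{align}
for almost every $\tau$. Here $\mb A(\tau)=\frac a{1-\delta}\int_0^1\nabla^2F(s\mb y(\tau))\,ds$. All constants are deterministic and independent of $T$.
\end{lemma}

\begin{proof}
Once $\alpha_tL\le1$, the map $\mb x\mapsto\mb x-\alpha_t\nabla F(\mb x)$ is nonexpansive. Since $\Psi$ is bounded and $\alpha_t\le C\beta_t$, we get $\|\mb x^{t+1}\|\le\|\mb x^t\|+C\beta_t$. This proves the first claim.

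Let $\mb n^T=\mb 0$ and $\mb n^{t+1}=(1-\beta_t)\mb n^t-\beta_t\bs\eta^t$. Then $\mb n^t$ is a combination of $\bs\eta^T,\dots,\bs\eta^{t-1}$ with deterministic coefficients. The sum $V_t$ of their squares satisfies $V_T=0$ and $V_{t+1}=(1-\beta_t)^2V_t+\beta_t^2$. For large $T$, induction gives $V_t\le\beta_t$, because
\[
1-\beta_t+\beta_t^2\le1-\frac{\delta}{t+1}\le\frac{\beta_{t+1}}{\beta_t}.
\]
Azuma's inequality, applied to each entry, now gives~\eqref{eq:AT} for $\mathcal A_T=\{\|\mb n^t\|\le t^{-1/4}\text{ for all }t\ge T\}$.

Let $\mb y$ interpolate the values $\mb y(\tau_t)=\mb x^t-\mb n^t$ linearly. For $\tau\in(\tau_t,\tau_{t+1})$,
\[
\dot{\mb y}=-\Lphi(\mb x^t)-\frac{\alpha_t}{\beta_t}\nabla F(\mb x^t)+\mb n^t,
\qquad \frac{\alpha_t}{\beta_t}=\frac a{(1-\delta)\tau}+O(\tau^{-2}).
\]
On $\mathcal A_T$, therefore, $\|\dot{\mb y}\|\le C$ and $\|\mb y(\tau)-\mb x^t\|\le t^{-1/4}+C\beta_t\le C\tau^{-\nu}$. The maps $\Lphi$ and $\nabla F$ are Lipschitz, and $\frac a{1-\delta}(\nabla F(\mb y)-\nabla F(\mb 0))=\mb A\mb y$. This gives~\eqref{eq:ode}.
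\end{proof}

Differential inequalities below hold almost everywhere. We also use the fact that a maximum of finitely many locally Lipschitz functions of $\tau$ has, almost everywhere, the derivative of any function attaining it.

\subsection{Stable rays}\label{sub:rays}

We look for motions of the form $\mb y\approx\tau\mb v+\mb d$, with $\mb v,\mb d\in\R^{NM}$. Call arc $(i,j)$ \emph{locked} in coordinate $\ell$ if $v_{i\ell}=v_{j\ell}$, and \emph{saturated} otherwise. Put $\Omega_{i\ell}=\{j\in\Omega_i:v_{j\ell}=v_{i\ell}\}$. The limiting consensus term and its linearization are
\[
\mb q=\lim_{\tau\to\infty}\Lphi(\tau\mb v+\mb d),\qquad
[\mb Q\mb e]_{i\ell}=\sum_{j\in\Omega_{i\ell}}\varphi_{ij}'(d_{i\ell}-d_{j\ell})(e_{i\ell}-e_{j\ell}).
\]

\begin{definition}\label{def:ray}
The pair $(\mb v,\mb d)$ is a \emph{stable ray} if all slopes appearing in $\mb Q$ are positive, and there are a positive vector $\bs\rho$ with $\bs\rho^\top\mb Q=\mb 0$ and a number $k>0$ such that every matrix $\mb K=\mb I+\frac a{1-\delta}\nabla^2F(\mb x)$, $\mb x\in\R^{NM}$, satisfies
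\begin{align}\label{eq:ray}
\mb K\mb v=-\mb q,\qquad \langle\mb z,\mb K\mb z\rangle_\rho\ge k\|\mb z\|_\rho^2\quad\text{for all }\mb z .
\end{align}
\end{definition}

The pair $(\mb 0,\mb 0)$ is always a stable ray, with $\rho_{i\ell}=\pi_i$. By averaging, \eqref{eq:ray} also holds for $\mb K=\mb I+\mb A(\tau)$.

Given a stable ray, let $\mb P$ be the $\rho$-orthogonal projection onto the vectors that are constant along all locked arcs. In particular, $\mb P\mb v=\mb v$. The matrix $\mb Q$ is block diagonal, with one block for each coordinate and each connected component of the arcs locked in that coordinate. So $\bs\rho^\top\mb Q=\mb 0$ gives $\mb P\mb Q=\mb 0$. Using $2x(x-y)=(x-y)^2+x^2-y^2$, it also gives
\begin{align}\label{eq:gap}
\langle\mb u,\mb Q\mb u\rangle_\rho=\frac12\sum_{i,\ell}\sum_{j\in\Omega_{i\ell}}\rho_{i\ell}\,\varphi_{ij}'(d_{i\ell}-d_{j\ell})(u_{i\ell}-u_{j\ell})^2\ge k\|\mb u\|_\rho^2\qquad\text{if }\mb P\mb u=\mb 0,
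\end{align}
after decreasing $k$ if necessary.

\begin{lemma}[Capture]\label{lem:capture}
Let $(\mb v,\mb d)$ be a stable ray. There are deterministic $r>0$ and $T_0$ such that the following holds on $\mathcal A_T$, for every $T\ge T_0$. If $\|\mb y(\tau_*)/\tau_*-\mb v\|\le r$ for some $\tau_*\ge\tau_T$, then
\[
\mb y(\tau)/\tau\to\mb v\qquad\text{and}\qquad(\mb I-\mb P)(\mb y(\tau)-\mb d)\to\mb 0 .
\]
\end{lemma}

\begin{proof}
In this proof, $o(1)$ is bounded by a deterministic function of $\tau$ that tends to zero and does not depend on $T$. We take $T_0$ large enough that $\tau_{T_0}\geq1$. Put $\mb e=\mb y-\tau\mb v-\mb d$. By~\eqref{eq:ode} and~\eqref{eq:ray},
\[
\dot{\mb e}=-(\Lphi(\mb y)-\mb q)-\mb A\mb e/\tau+o(1).
\]
Choose $r_1>0$ so small that, in the region $\|\mb e\|\le r_1\tau$, every saturated difference $y_{i\ell}-y_{j\ell}$ tends to infinity uniformly, with the sign of $v_{i\ell}-v_{j\ell}$. In this region,
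\begin{align}\label{eq:e}
\dot e_{i\ell}=-\sum_{j\in\Omega_{i\ell}}\psi_{ij\ell}(e_{i\ell}-e_{j\ell})-\frac{[\mb A\mb e]_{i\ell}}\tau+o(1),
\end{align}
where $\psi_{ij\ell}(s)=\varphi_{ij}(d_{i\ell}-d_{j\ell}+s)-\varphi_{ij}(d_{i\ell}-d_{j\ell})$. Write $\mb u=(\mb I-\mb P)\mb e$ and $\mb w=\mb P\mb e/\tau$, and let $U=\|\mb u\|_\rho$ and $W=\|\mb w\|_\rho$.

\emph{Step 1: if $U$ and $W$ are small at a late time, they tend to zero.} Differences of $\mb e$ and $\mb u$ agree on locked arcs. For small $U$ and $W$, equation~\eqref{eq:e} thus reads $\dot{\mb e}=-\mb Q\mb u-\mb A\mb w+O(U^2)+o(1)$. Projecting gives
\[
\dot{\mb u}=-\mb Q\mb u+O(W+U^2)+o(1),\qquad
\tau\dot{\mb w}=-\mb P(\mb I+\mb A)\mb w+O(U^2)+o(1).
\]
By~\eqref{eq:ray} and~\eqref{eq:gap}, for some $C_1\ge k$,
\[
\dot U\le-kU+C_1(W+U^2)+o(1),\qquad \tau\dot W\le-kW+C_1U^2+o(1).
\]
Let $Z=\max\{U,4C_1W/k\}$, and suppose that $Z\le r_2$ for a sufficiently small $r_2\in(0,1)$. If the first entry attains the maximum, then $\dot Z\le-kZ/2+o(1)$. If the second does, then $\tau\dot Z\le-kZ/2+o(1)$. Hence there is a deterministic function $\varepsilon(\tau)\downarrow0$ such that
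\[
\dot Z\le-\frac{kZ}{4\tau}\qquad\text{whenever }\varepsilon(\tau)\le Z\le r_2 .
\]
Take $T_0$ with $\varepsilon(\tau_{T_0})<r_2$. Once $Z<r_2$, it stays below $r_2$, and it tends to zero because $\int^\infty d\tau/\tau=\infty$.

\emph{Step 2: $Z$ falls below $r_2$.} Each $\psi_{ij\ell}$ is bounded, Lipschitz and nondecreasing, vanishes at zero, and has positive slope there. So, for some $0<m_1\le m_2$,
\[
m_1\min\{|s|,1\}\le\psi_{ij\ell}(s)\sign s\le m_2\min\{|s|,1\}.
\]
Let $\zeta=m_1/(2m_2)$, let $\bs\omega$ range over the permutations of $(1,\zeta,\dots,\zeta^{N-1})$, and put
\[
S(\mb e)=\sum_\ell\Big(\max_{\bs\omega}\bs\omega^\top\mb e^{(\ell)}+\max_{\bs\omega}\bs\omega^\top(-\mb e^{(\ell)})\Big),
\qquad\text{so that}\quad 0\le S(\mb e)\le C\|\mb e\|.
\]
At a maximizer of the first term, $\omega_i>\omega_j$ implies $s:=e_{i\ell}-e_{j\ell}\ge0$. A locked link $\{i,j\}$ then contributes
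\[
-\omega_i\psi_{ij\ell}(s)-\omega_j\psi_{ji\ell}(-s)\le-\tfrac12\omega_im_1\min\{s,1\}
\]
to the derivative of that term. The second term is treated in the same way, with the order reversed. Therefore
\[
\dot S\le-c\min\{U,1\}+C\|\mb e\|/\tau+o(1).
\]
Let $\theta>0$ be small, let $r=\theta^2/2$, and enlarge $T_0$ so that $\|\mb d\|\le r\tau_{T_0}$. Then $\|\mb e(\tau_*)\|\le\theta^2\tau_*$. Since $\mb e$ is Lipschitz, $\|\mb e\|/\tau\le C\theta$ on $[\tau_*,(1+\theta)\tau_*]$. For small $\theta$, both~\eqref{eq:e} and $4C_1W/k<r_2$ hold on this interval. If $U\ge r_2$ throughout it, then, for small $\theta$ and large $T_0$, the final value of $S$ is at most
\[
C\theta^2\tau_*-\tfrac12cr_2\theta\tau_*<0,
\]
which is impossible. So $Z<r_2$ at some time, and Step 1 applies.
\end{proof}

\begin{lemma}[Reachability]\label{lem:reach}
Suppose that the costs are quadratic and all $p_{ij}$ are positive on $\R$. Then $\Prob(\mb x^t/\tau_t\to\mb v)>0$ for every stable ray $(\mb v,\mb d)$ and every $\mb x^0$.
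\end{lemma}

\begin{proof}
Consider the controlled recursion $\mb z^{t+1}=\mb z^t-\alpha_t\nabla F(\mb z^t)-\beta_t\mb u^t$, with $\mb z^0=\mb x^0$ and controls in the box $\mathcal B=\{\mb u:|u_{i\ell}|\le c_1|\Omega_i|\}$. Note that $\mb q\in\mathcal B$. Choose $s\in(0,1)$ with $(1-s)\|\mb v\|<r$. The path $s\tau_t\mb v$ solves the recursion with controls
\[
-s\mb v-\frac{\alpha_t}{\beta_t}\nabla F(s\tau_t\mb v)\ \longrightarrow\ -s\mb K\mb v=s\mb q .
\]
The limit is interior to $\mathcal B$, so these controls are admissible from some time on. Use them from then on, and use zero before. The difference $\mb z^t-s\tau_t\mb v$ is then multiplied by $\mb I-\alpha_t\nabla^2F$ at each step, so it stays bounded. Fix $T\ge T_0$ so large that $\|\mb z^T/\tau_T-\mb v\|<r$ and the right side of~\eqref{eq:AT} exceeds $1/2$.

Given $\mathcal F_t$, the entries of the vectors $\Psi(\mb x_i^t-\mb x_j^t+\bs\xi_{ij}^t)$ are independent, each with support $[-c_1,c_1]$. The vector of consensus sums in~\eqref{eq:alg} thus has conditional support $\mathcal B$. So, with positive probability, it lies within any prescribed distance of $\mb u^t$ for all $t<T$. By continuity, $\Prob(\|\mb x^T/\tau_T-\mb v\|<r)>0$. Now apply~\eqref{eq:AT} and Lemma~\ref{lem:capture}.
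\end{proof}

\subsection{Main results}\label{sub:main}

The first two theorems show that reciprocity is sufficient and necessary.

\begin{theorem}[Reciprocal noise: exact convergence]\label{th:rec}
If the noise is reciprocal, then $\mb x^t\to\bs\theta^\star$ almost surely (a.s.), and
\[
\E\|\mb x^t-\bs\theta^\star\|^2=O(t^{-\gamma})\qquad\text{whenever }0<\gamma\le\min\{2\delta-1,\,2-2\delta\}\text{ and }\gamma<2a\mu .
\]
In particular, the MSE is $O(t^{-1/2})$ for $\delta=3/4$ and $a>1/(4\mu)$.
\end{theorem}

\begin{theorem}[Non-reciprocal noise: escape]\label{th:esc}
Let $M\ge2$, let all $p_{ij}$ be positive on $\R$, and suppose that the noise is not reciprocal. For every $a,b,\delta$, there are matrices $\mb H_i\succ0$ and a vector $\mb v\ne\mb 0$ with the following property. For the costs $f_i(\mb x)=\frac12(\mb x-\mb x_i^\star)^\top\mb H_i(\mb x-\mb x_i^\star)$, with any local minimizers $\mb x_i^\star$ and any $\mb x^0$,
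\[
\Prob\big(\mb x^t/\tau_t\to\mb v\big)>0\qquad\text{and}\qquad\E\|\mb x^t-\bs\theta^\star\|^2=\Theta\big(t^{2(1-\delta)}\big).
\]
\end{theorem}

Thus, for $M\ge2$ and positive densities, the following are equivalent:
\begin{enumerate}
\item[(i)] the noise is reciprocal;
\item[(ii)] the MSE tends to zero for all costs satisfying Assumption~\ref{as:cost} and all initial points;
\item[(iii)] the MSE stays bounded for all strongly convex quadratic costs with a common minimizer, when every node starts at that minimizer.
\end{enumerate}
By Lemma~\ref{lem:phi}, multiplying the noise on one arc by $1.01$ in the identical-noise model destroys all three properties, whatever $\Psi$ is.

The next theorem says that escape is the only way in which the iterates can fail to converge.

\begin{theorem}[Dichotomy]\label{th:dich}
Almost surely, either $\mb x^t\to\mb 1\otimes\mb x^\circ$, or the iterates \emph{escape}, in the sense that
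\[
0<\liminf_{t\to\infty}\frac{\|\mb x^t\|}{t^{1-\delta}}\le\limsup_{t\to\infty}\frac{\|\mb x^t\|}{t^{1-\delta}}<\infty .
\]
\end{theorem}

The bias $\mb x^\circ\neq\mb x^\star$ and the escape are different failures. Theorem~\ref{th:esc} applies even when $\bs\pi$ is uniform, so that there is no bias. Also, dividing each gradient by $\pi_i$ removes the bias, but it does not rule out escape, since it maps the class of strongly convex quadratic costs onto itself.

To quantify a failure of reciprocity, put $\chi_{ij}=\varphi_{ij}-\varphi_{ji}$ and
\[
\Delta=\max_{(i,j)}\sup_u|\chi_{ij}(u)|,\qquad
\Gamma=\max_{(i,j)}\sup_{u>0}\frac{\varphi_{ij}(u)}{\varphi_{ji}(u)} .
\]
For non-reciprocal noise, Lemma~\ref{lem:phi} gives $0<\Delta\le c_1$ and $1<\Gamma<\infty$, and provides $g>0$ and $B\ge1$ such that, on all arcs,
\begin{align}\label{eq:gB}
\varphi_{ij}'(0)\ge g,\qquad|\chi_{ij}'|\le B\Delta,\qquad\chi_{ij}'\text{ is }B\Delta\text{-Lipschitz}.
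\end{align}
The number $B$ describes the shape of the mismatch: it is unaffected when all $\chi_{ij}$ are multiplied by a common factor.

\begin{theorem}[Critical condition number]\label{th:kappa}
Suppose that the noise is not reciprocal.
\begin{enumerate}
\item If $M=1$, or if $\displaystyle\frac L\mu\le\bigg(\frac{\Gamma^{(N-1)/2}+1}{\Gamma^{(N-1)/2}-1}\bigg)^2$, then $\mb x^t\to\mb 1\otimes\mb x^\circ$ a.s.
\item Let $M\ge2$ and let all $p_{ij}$ be positive on $\R$. Let $\kappa^\star$ be the infimum of $L/\mu$ over all costs and initial points for which escape has positive probability. Then
\[
c\,\Delta^{-2}\le\kappa^\star\le C\,\Delta^{-2},
\]
where $c$ and $C$ depend only on $G$, $\Psi$, $g$ and $B$.
\end{enumerate}
\end{theorem}

The main step toward Theorems~\ref{th:esc} and~\ref{th:kappa} is the construction of a moving stable ray. Its first coordinate is saturated on all links but at most one, and produces a nonzero $\bs\pi$-weighted force. Its second coordinate is locked on all links, and distributes the resulting power among the nodes.

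\begin{lemma}\label{lem:construct}
Under the hypotheses of Theorem~\ref{th:esc}, there are Hessians $\mb H_i$ for which the quadratic costs have a stable ray with $\mb v\ne\mb 0$ and satisfy Assumption~\ref{as:cost} with $L/\mu\le C\Delta^{-2}$. Here $C$ depends only on $G$, $\Psi$, $g$ and $B$.
\end{lemma}

\begin{proof}
All constants in this proof depend only on $G,\Psi,g,B$. We first take $M=2$.

\emph{Step 1: estimates near consensus.} For $\mb z\in\R^N$ with $\|\mb z\|\le g/(4c_3)$, the matrix $\bs\Lambda'(\mb z)$ is a directed Laplacian of $G$ with weights in $[g/2,c_2]$. Let $\bs\pi(\mb z)$ be the probability vector in its left kernel. Such Laplacians form a compact set, which gives three uniform facts. The entries of $\bs\pi(\mb z)$ are at least a constant $\underline\pi\in(0,1/N]$. We have $\|\mb h\|\le C\|\bs\Lambda'(\mb z)^\top\mb h\|$ for $\mb h\in\mb 1^\perp$. Finally, $\bs\Lambda'(\mb 0)$ maps $\bs\pi^\perp$ onto itself, with inverse bounded by $C$.

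We have $\mb 1^\top\bs\Lambda(\mb z)=\sum_{\{i,j\}\in E}\chi_{ij}(z_i-z_j)$. By~\eqref{eq:gB}, its gradient $\bs\Lambda'(\mb z)^\top\mb 1$ is bounded by $C\Delta$ and is $C\Delta$-Lipschitz. Taking $\mb z=\mb 0$ and $\mb h=\bs\pi-\mb 1/N$ gives $\|\bs\pi-\mb 1/N\|\le C\Delta$. Splitting $\bs\pi$ into $\mb 1/N$ and $\bs\pi-\mb 1/N$, we get
\[
\|\bs\Lambda'(\mb z)^\top\bs\pi\|=\|(\bs\Lambda'(\mb z)-\bs\Lambda'(\mb 0))^\top\bs\pi\|\le C\Delta\|\mb z\| .
\]
Taking $\mb h=\bs\pi(\mb z)-\bs\pi$, and separately integrating from $\mb 0$ to $\mb z$, we obtain
\begin{align}\label{eq:near}
\|\bs\pi(\mb z)-\bs\pi\|\le C\Delta\|\mb z\|,\qquad|\bs\pi^\top\bs\Lambda(\mb z)|\le C\Delta\|\mb z\|^2 .
\end{align}
We fix the constants
\[
\bar q=c_1N,\qquad C_0=129\bar q^{\,2},\qquad\theta=\frac{\underline\pi}{5\sqrt{C_0}},\qquad\theta'=\min\Big\{\frac\theta{2N},\frac1{2N^2\bar q}\Big\}.
\]

\emph{Step 2: the first coordinate.} We choose a vector $\mb o\in[0,1]^N$, which fixes the order of the velocities, an offset $\mb d^{(1)}$, and weights $\bs\rho^{(1)}$. Let $\mb q^{(1)}=\lim_{\tau\to\infty}\bs\Lambda(\tau\mb o+\mb d^{(1)})$. Its entries are bounded by $\bar q$ in modulus. We will ensure that
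\begin{align}\label{eq:sigma}
\sigma:=\bs\pi^\top\mb q^{(1)}\in[c\Delta,\bar q],\qquad\|\bs\rho^{(1)}-\bs\pi\|_\infty\le\theta\sigma .
\end{align}

Suppose first that $\|\bs\pi-\mb 1/N\|_\infty\ge\theta'\Delta$. Take distinct $o_i$, with $o_i>o_j$ whenever $\pi_i>\pi_j$, and put $\mb d^{(1)}=\mb 0$ and $\bs\rho^{(1)}=\bs\pi$. No arc is locked. Since $G$ is connected,
\[
\sigma=c_1\sum_{\{i,j\}\in E}|\pi_i-\pi_j|\ge c_1\big(\max_i\pi_i-\min_i\pi_i\big)\ge c_1\theta'\Delta .
\]

Suppose next that $\|\bs\pi-\mb 1/N\|_\infty<\theta'\Delta$. The functions $\chi_{ij}$ are odd and vanish at infinity. Hence $\chi_{ij}(u)=\Delta$ for some arc $(i,j)$ and some finite $u$. At this maximum, $\varphi_{ij}'(u)=\varphi_{ji}'(u)>0$. Take $o_i=o_j$, with no other ties, take $d_{i1}-d_{j1}=u$, and put $\bs\rho^{(1)}=\mb 1/N$. Only the link $\{i,j\}$ is locked, and its two slopes are equal. The forces on each saturated link cancel in the sum, so $\mb 1^\top\mb q^{(1)}=\Delta$. Thus
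\[
\sigma\ge\frac\Delta N-N\theta'\Delta\bar q\ge\frac\Delta{2N},\qquad
\|\bs\rho^{(1)}-\bs\pi\|_\infty<\theta'\Delta\le\theta\sigma .
\]
In both cases~\eqref{eq:sigma} holds, and $\bs\rho^{(1)}$ is a left null vector of the first-coordinate block of $\mb Q$.

\emph{Step 3: the second coordinate.} Consider the map $\mb z\mapsto\bs\Lambda(\mb z)-\mb 1\bs\pi^\top\bs\Lambda(\mb z)$ from $\bs\pi^\perp$ to itself. Its derivative is $C$-Lipschitz and, at zero, has inverse bounded by $C$. By the inverse function theorem, for $0<h\le c$ it takes the value $h(\mb q^{(1)}-\sigma\mb 1)$ at some point $\mb d^{(2)}$ with $\|\mb d^{(2)}\|\le Ch$. Put $\bs\rho^{(2)}=\bs\pi(\mb d^{(2)})$. By~\eqref{eq:near},
\[
\mb q^{(2)}:=\bs\Lambda(\mb d^{(2)})=h(\mb q^{(1)}-s\mb 1),\qquad|s-\sigma|\le C\Delta h,\qquad\|\bs\rho^{(2)}-\bs\pi\|_\infty\le C\Delta h .
\]
Since $\sigma\ge c\Delta$, we can fix a constant $h\le1$ for which $\sigma/2\le s\le2\sigma$ and $\|\bs\rho^{(2)}-\bs\pi\|_\infty\le\theta\sigma$.

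\emph{Step 4: the costs.} For each node, define vectors in $\R^2$ by
\[
\tilde{\mb v}_i=\Big(-1+\frac{\sigma o_i}{4\bar q},\ 1\Big)^\top,\qquad
\tilde{\mb q}_i=(q_{i1},\ q_{i1}-s)^\top,\qquad
\mb z_i=-\tilde{\mb q}_i-\frac\sigma{16}\tilde{\mb v}_i .
\]
Then $\|\tilde{\mb v}_i\|^2\le2$ and $-\tilde{\mb q}_i^\top\tilde{\mb v}_i=s-\sigma o_iq_{i1}/(4\bar q)\ge\sigma/4$. So $\mb z_i^\top\tilde{\mb v}_i\ge\sigma/8$. Also $\|\mb z_i\|\le4\bar q$. Therefore
\[
\tilde{\mb K}_i=\frac\sigma{16}\mb I+\frac{\mb z_i\mb z_i^\top}{\mb z_i^\top\tilde{\mb v}_i}
\qquad\text{satisfies}\qquad
\tilde{\mb K}_i\tilde{\mb v}_i=-\tilde{\mb q}_i,\qquad\frac\sigma{16}\mb I\preceq\tilde{\mb K}_i\preceq\frac{C_0}\sigma\mb I .
\]
With $\mb D=\Diag(1,h)$ and $\lambda=h^2\sigma/32$, put
\[
\mb v_i=\lambda\mb D^{-1}\tilde{\mb v}_i,\qquad
\mb K_i=\lambda^{-1}\mb D\tilde{\mb K}_i\mb D,\qquad
\mb H_i=\frac{1-\delta}a(\mb K_i-\mb I).
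\]
The slice $\mb v^{(1)}$ is ordered like $\mb o$, and $\mb v^{(2)}$ is constant and nonzero. So the limiting consensus term has the slices $\mb q^{(1)},\mb q^{(2)}$ constructed above, and $\mb K_i\mb v_i=-\mb D\tilde{\mb q}_i=-\mb q_i$. Moreover, $2\mb I\preceq\mb K_i\preceq32C_0(h\sigma)^{-2}\mb I$. This gives $\mb H_i\succ0$ and $L/\mu\le C\Delta^{-2}$.

It remains to check the inequality in~\eqref{eq:ray}. Let $\mb R_i=\Diag(\rho_{i1},\rho_{i2})$. Since $\mb R_i$ commutes with $\mb D$, it suffices to show that $\mb R_i\tilde{\mb K}_i+\tilde{\mb K}_i\mb R_i\succ0$. This matrix has a positive diagonal. As $|\rho_{i1}-\rho_{i2}|\le2\theta\sigma$, its determinant is
\[
4\rho_{i1}\rho_{i2}\det\tilde{\mb K}_i-(\rho_{i1}-\rho_{i2})^2[\tilde{\mb K}_i]_{12}^2
\ \ge\ \|\tilde{\mb K}_i\|\Big(\frac{\underline\pi^2\sigma}4-4\theta^2C_0\sigma\Big)>0 .
\]

For $M>2$, extend each $\mb K_i$ by the block $2\mb I$, and put $\mb v^{(\ell)}=\mb d^{(\ell)}=\mb 0$ and $\bs\rho^{(\ell)}=\bs\pi$ for $\ell>2$.
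\end{proof}

We now prove the four theorems.

\begin{proof}[Proof of Theorem~\ref{th:rec}]
Under reciprocity, $\mb J\Lphi\equiv\mb 0$, and the Jacobian of $\Lphi$ is symmetric, positive semidefinite and bounded. The $C^1$ map
\[
\mb G(\mb z,\lambda)=\Lphi(\mb z)+\mb J\nabla F(\mb z)+\lambda(\mb I-\mb J)\nabla F(\mb z)
\]
vanishes at $(\bs\theta^\star,0)$. Suppose that its $\mb z$-derivative there annihilates $\mb h$. Applying $\mb J$ gives $\mb J\nabla^2F(\bs\theta^\star)\mb h=\mb 0$. Then $\Lphi'(\bs\theta^\star)\mb h=\mb 0$, so $\mb h=\mb J\mb h$. Hence $\mb h^\top\nabla^2F(\bs\theta^\star)\mb h=0$, and $\mb h=\mb 0$.

The implicit function theorem now gives a $C^1$ curve $\mb z(\lambda)$ of zeros of $\mb G$, with $\mb z(0)=\bs\theta^\star$. Along it, $\mb J\nabla F=\mb 0$, and so $\Lphi+\lambda\nabla F=\mb 0$. For large $t$, put $\mb z^t=\mb z(\alpha_t/\beta_t)$. Then
\[
\|\mb z^t-\bs\theta^\star\|=O(t^{\delta-1}),\qquad\|\mb z^{t+1}-\mb z^t\|=O(t^{\delta-2}).
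\]
The map $\mb x\mapsto\mb x-\beta_t\Lphi(\mb x)-\alpha_t\nabla F(\mb x)$ fixes $\mb z^t$. For large $t$, its Jacobian is symmetric with spectrum in $[0,1-\mu\alpha_t]$. Let $X_t=\|\mb x^t-\mb z^t\|^2$, and fix $\gamma'\in(\gamma,2a\mu)$. By~\eqref{eq:compact} and Young's inequality, for large $t$,
\[
\E[X_{t+1}|\mathcal F_t]\le\big((1-\mu\alpha_t)\sqrt{X_t}+Ct^{\delta-2}\big)^2+C\beta_t^2
\le\Big(1-\frac{\gamma'}{t+1}\Big)X_t+C\big(t^{2\delta-3}+t^{-2\delta}\big).
\]
The last term is $O(t^{-1-\gamma})$, so $\E X_t=O(t^{-\gamma})$ by induction. This gives the MSE bound. Finally, $X_t+C\sum_{k\ge t}k^{-1-\gamma}$ is eventually a nonnegative supermartingale whose mean tends to zero. Hence $X_t\to0$ a.s.
\end{proof}

This proof uses only the continuity of $\varphi_{ij}'=\Psi'*p_{ij}$, which holds whenever $\Psi'$ is bounded. It does not use independence across coordinates either. So Theorem~\ref{th:rec} covers the whole setting of~\cite{source}.

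\begin{proof}[Proof of Theorem~\ref{th:esc}]
Definition~\ref{def:ray} involves the costs only through their Hessians. So Lemmas~\ref{lem:construct} and~\ref{lem:reach} give the first claim for all $\mb x_i^\star$ and $\mb x^0$. Fatou's lemma then gives the lower bound on the MSE, and Lemma~\ref{lem:ode} gives the upper bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dich}]
The upper limit is finite by Lemma~\ref{lem:ode}. Since $\Prob(\mathcal A_T)\to1$, it suffices to consider a path in $\mathcal A_T$, for $T$ large, with $\liminf\|\mb x^t\|/\tau_t=0$. Constants may now depend on the path. Apply Lemma~\ref{lem:capture} to the ray $(\mb 0,\mb 0)$, for which $\mb P\mb x=\mb 1\otimes\sum_i\pi_i\mb x_i$. It gives $\mb y/\tau\to\mb 0$ and $U=\|(\mb I-\mb P)\mb y\|_\rho\to0$.

We first bound $U$ by $m=\|\mb y\|/\tau+\tau^{-\nu}$. We have $\Lphi(\mb y)=\mb Q(\mb I-\mb P)\mb y+O(U^2)$. So~\eqref{eq:ode} and~\eqref{eq:gap} give, for large $\tau$ and some $C_2$,
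\[
\dot U\le-\tfrac k2U+C_2m,\qquad\|\dot{\mb y}\|\le C(U+m),\qquad|\dot m|\le C(U+m)/\tau .
\]
Thus $Y=U-8C_2m/k$ eventually satisfies $\dot Y\le-\frac k4U+2C_2m=-\frac k4Y$. Hence $Y\le Ce^{-k\tau/4}$, and $U\le Cm$. For $\bar{\mb x}^t=\sum_i\pi_i\mb x_i^t$ and $\tilde{\mb x}^t=\mb x^t-\mb 1\otimes\bar{\mb x}^t$, this yields
\[
\|\tilde{\mb x}^t\|\le C\big(\|\bar{\mb x}^t\|/\tau_t+\tau_t^{-\nu}\big).
\]
Since $\|\bar{\mb x}^t\|/\tau_t\to0$ and $\nu>1/2$, we conclude that $\tau_t\|\tilde{\mb x}^t\|^2=o(1+\|\bar{\mb x}^t\|)$.

Now take the $\bs\pi$-average of~\eqref{eq:compact}. The linear part of the consensus term cancels. Its remainder is $O(\beta_t\|\tilde{\mb x}^t\|^2)$, and $\beta_t\le C\alpha_t\tau_t$. Therefore
\[
\bar{\mb x}^{t+1}=\bar{\mb x}^t-\alpha_t\nabla f^\circ(\bar{\mb x}^t)+o\big(\alpha_t(1+\|\bar{\mb x}^t\|)\big)-\beta_t\bar{\bs\eta}^t,
\qquad\bar{\bs\eta}^t=\sum_i\pi_i\bs\eta_i^t .
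\]
The series $\sum_t\beta_t\bar{\bs\eta}^t$ is an $L^2$-bounded martingale, so it converges a.s. Put $\mb z^t=\bar{\mb x}^t-\sum_{s\ge t}\beta_s\bar{\bs\eta}^s$. By Assumption~\ref{as:cost}, for large $t$,
\[
\|\mb z^{t+1}-\mb x^\circ\|\le(1-\mu\alpha_t/2)\|\mb z^t-\mb x^\circ\|+o(\alpha_t).
\]
As $\sum_t\alpha_t=\infty$, we get $\mb z^t\to\mb x^\circ$, and so $\mb x^t\to\mb 1\otimes\mb x^\circ$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:kappa}]
For part 1, work on $\mathcal A_T$. Let $\bs\omega$ range over the permutations of $(1,\Gamma^{-1},\dots,\Gamma^{1-N})$, and put
\[
S(\mb y)=\sum_\ell\max_{\bs\omega}\sum_i\omega_iy_{i\ell}^2 .
\]
Let $\omega_{i\ell}$ be maximizing weights, and let $\mb W_i=\Diag(\omega_{i1},\dots,\omega_{iM})$. Then $\frac12\dot S=\sum_i\langle\mb W_i\mb y_i,\dot{\mb y}_i\rangle$.

Consider a link with $\omega_{i\ell}>\omega_{j\ell}$. Then $\omega_{i\ell}\ge\Gamma\omega_{j\ell}$ and $|y_{i\ell}|\ge|y_{j\ell}|$. So $u=y_{i\ell}-y_{j\ell}$ is zero or has the sign of $y_{i\ell}$. The contribution of this link to $\frac12\dot S$ in coordinate $\ell$ is at most
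\[
-|y_{i\ell}|\big(\omega_{i\ell}\varphi_{ij}(|u|)-\omega_{j\ell}\varphi_{ji}(|u|)\big)\le0 .
\]
The gradient terms also contribute nonpositively, provided that $\langle\mb W_i\mb z,\mb H\mb z\rangle\ge0$ whenever $\mu\mb I\preceq\mb H\preceq L\mb I$. This is clear for $M=1$. In general, put $R=\Gamma^{N-1}$. From $(\mb W_i-R^{-1}\mb I)(\mb I-\mb W_i)\succeq0$, we get the Kantorovich inequality $\|\mb W_i\mb z\|\|\mb z\|\le\frac{1+R}{2\sqrt R}\langle\mb W_i\mb z,\mb z\rangle$. Hence
\[
\langle\mb W_i\mb z,\mb H\mb z\rangle\ge\Big(\frac{L+\mu}2-\frac{L-\mu}2\cdot\frac{1+R}{2\sqrt R}\Big)\langle\mb W_i\mb z,\mb z\rangle\ge0
\]
under the stated bound on $L/\mu$. Thus $\dot S\le C\sqrt S\,\tau^{-\nu}$, which gives $\|\mb y\|=o(\tau)$. Part 1 now follows from Theorem~\ref{th:dich}.

For part 2, let $u>0$. By~\eqref{eq:gB}, $|\chi_{ij}(u)|\le B\Delta\min\{u,1\}$ and $\varphi_{ji}(u)\ge\frac g2\min\{u,\frac g{2c_3}\}$. So $\Gamma\le1+C\Delta$. Since $\Delta\le c_1$, also $\Gamma^{(N-1)/2}-1\le C\Delta$, and part 1 gives $\kappa^\star\ge c\Delta^{-2}$. Lemmas~\ref{lem:construct} and~\ref{lem:reach} give $\kappa^\star\le C\Delta^{-2}$.
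\end{proof}

\begin{remark}
Theorem~\ref{th:esc} does not estimate the probability of escape from a given initial point, and that probability may be very small. It is less than one, by Lemma~\ref{lem:reach} applied to the ray $(\mb 0,\mb 0)$. On the other hand, if $\mb x^T$ lies in the ball of radius $r\tau_T$ around $\tau_T\mb v$, with $T\geq T_0$, then the conditional probability of escape is at least the right side of~\eqref{eq:AT}, which tends to one.
\end{remark}

\subsection{Removing the need for reciprocity}\label{sub:median}

The mean response of a bounded nonlinearity depends on the noise distribution. That of a sample median does not, as long as the noise is symmetric. Medians have been used against heavy-tailed gradient noise in~\cite{PGKG}, and the same idea applies here.

\begin{corollary}\label{cor:median}
Suppose that each $p_{ij}$ has a finite first absolute moment. In each iteration, read each arc three times with independent noise, and replace the term $\Psi(\cdot)$ in~\eqref{eq:alg} by the entrywise median of the three readings. Then the conclusions of Theorem~\ref{th:rec} hold without any relation between the densities $p_{ij}$.
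\end{corollary}

\begin{proof}
Each median equals $x_{i\ell}^t-x_{j\ell}^t+\zeta$, where $\zeta$ is the median of three independent copies of $\xi\sim p_{ij}$. It is symmetric, and $\Prob(|\zeta|>u)\le3\,\Prob(|\xi|>u)^2$. By Markov's inequality,
\[
\E\zeta^2\le6\int_0^\infty u\,\Prob(|\xi|>u)^2\,du\le6(\E|\xi|)^2 .
\]
So the recursion in~\eqref{eq:compact} holds with $\varphi_{ij}(u)=u$ on every arc, and with $\E[\|\bs\eta^t\|^2|\mathcal F_t]\le C$. The proof of Theorem~\ref{th:rec} applies unchanged.
\end{proof}

\section{Analytical examples}\label{sec:examples}

\begin{example}
We first give an explicit escape with $N=M=2$. Let $\Psi(u)=\frac6\pi\arctan u$, so that $c_1=3$. Let $p_{12}$ and $p_{21}$ be Cauchy densities of scales $1$ and $5$. Then
\[
\varphi_{12}(u)=\tfrac6\pi\arctan\tfrac u2,\qquad\varphi_{21}(u)=\tfrac6\pi\arctan\tfrac u6 .
\]
At $u=2\sqrt3$, these take the values $2$ and $1$, and their slopes are equal. Put $\mb d_1=(0,2\sqrt3)^\top$, $\mb d_2=\mb 0$, and
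\[
\mb v_1=\frac1{40}\begin{bmatrix}5\\-9\end{bmatrix},\quad
\mb v_2=\frac1{40}\begin{bmatrix}4\\-9\end{bmatrix},\quad
\mb K_1=40\begin{bmatrix}57&32\\32&18\end{bmatrix},\quad
\mb K_2=40\begin{bmatrix}57&25\\25&11\end{bmatrix}.
\]
Then $\mb q_1=(3,2)^\top$, $\mb q_2=(-3,-1)^\top$, $\mb K_i\mb v_i=-\mb q_i$, and $\mb K_i\succ\mb I$. Take $a=1/4$, $b=1$, $\delta=3/4$, and $f_i(\mb x)=\frac12\mb x^\top(\mb K_i-\mb I)\mb x$. The pair $(\mb v,\mb d)$ is a stable ray with uniform $\bs\rho$. Both costs are minimized at the origin. Yet, starting from the origin, with positive probability
\[
t^{-1/4}\mb x_1^t\to(0.5,\,-0.9)^\top,\qquad t^{-1/4}\mb x_2^t\to(0.4,\,-0.9)^\top .
\]
If we make the better arc noisier, by raising its scale from $1$ to $5$, then the iterates converge to the origin a.s. and in mean square, by Theorem~\ref{th:rec}.
\end{example}

\begin{example}
Suppose that the noise depends only on the receiver, so that $\varphi_{ij}=\varphi_i$. Detailed balance gives $\pi_i\propto1/\varphi_i'(0)$. For $\Psi=\arctan$ and Cauchy noise of scale $s_i$ at node $i$, almost every trajectory that does not escape converges to the minimizer of $\sum_i(1+s_i)f_i$, on every connected graph. The node with the worst reception receives the largest weight.
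\end{example}

\begin{example}
Let all arcs have the density $p(u)\propto(1+|u|)^{-2.05}$ used in the experiments of~\cite{source}. On one arc, let each noise entry be multiplied by ten with probability $\varepsilon\in(0,1]$. On that link, $\chi_{ij}$ is $\varepsilon$ times a fixed function, which is nonzero by Lemma~\ref{lem:phi}. So $\Delta$ is proportional to $\varepsilon$, and $g$ and $B$ can be chosen independently of $\varepsilon$. Theorem~\ref{th:kappa} gives $\kappa^\star=\Theta(\varepsilon^{-2})$ for every connected graph, every $\Psi$, and every $M\ge2$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

A bounded consensus nonlinearity removes the need for noise moments, but it introduces a requirement that linear methods do not have: the two directions of each link must have the same mean response. We showed that this condition gives exact convergence. For positive densities and in dimension at least two, it is also necessary for the MSE to stay bounded on all strongly convex quadratic problems. Without it, almost every trajectory either solves a noise-weighted problem or escapes at order $t^{1-\delta}$, and escape becomes possible at condition numbers of order $\Delta^{-2}$. The probability of escape from a prescribed initial point, and the exact constant in the critical condition number, remain to be determined.

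\end{document}
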